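# When Is the Phase Transition in Black-Box Assisted Regression Sharp? Lower Bounds and Critical Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained predictor with $L_2$ error at most $\delta$ and a $\beta$-smooth residual can be corrected from $n$ labels at the rate $\min\{\delta^2,n^{-2\beta/(2\beta+d)}\}$ (Zhou, 2026). This suggests that $\delta$ stops mattering beyond a threshold, which a bound up to constants cannot decide. We study the minimax risk $R_n(\delta)$ itself and find that the answer depends on the dimension.

For Sobolev residuals we compute its exact asymptotics. A threshold exists if and only if $d>\beta$, and it lies at $\delta^2=\frac{d+\beta}{d-\beta}R_n(\infty)$. For Zhou's Hölder ball with non-integer $\beta$, we prove $R_n(\delta)\ge(1-Cu^{-c}-o(1))R_n(\infty)$ at $\delta^2=uR_n(\infty)$. If $d\le\beta/2$, the constant never reaches one at finite $u$, for this or any equivalent Hölder norm. For non-integer $\beta$ and every $d>\beta/2$, we construct an equivalent norm for which it does. The Hölder results compare minimax risks without computing them.

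## 1 Introduction

A learner who corrects a fixed predictor $f_0$ has two sources of information: the labels, and the fact that $f_0$ is already accurate. The second matters less as labels accumulate. Does it cease to matter at a definite point, or does it only fade?

Zhou (2026) models this situation by $f^*=f_0+r$, where $r$ is smooth and $\|r\|\le\delta$. The minimax risk is of order $\min\{\delta^2,\delta_c^2\}$, with $\delta_c=n^{-\beta/(2\beta+d)}$. That paper calls the corner a phase transition and, in its Appendix E, treats the constraint on $\|r\|$ as inactive beyond it. However, the smooth function $\delta^2\delta_c^2/(\delta^2+\delta_c^2)$ satisfies the same bounds and has no transition. The strongest possible improvement of Zhou's lower bound would be
$$R_n(\delta)\ge(1-o(1))\,R_n(\infty)\qquad\text{whenever }\delta\ge C\delta_c. \tag{1}$$

We give four results on when (1) holds.

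1. On Zhou's Hölder ball with non-integer $\beta$, it holds up to a relative error that is polynomially small in $\delta/\delta_c$.
2. On Sobolev balls it holds exactly when $d>\beta$. We obtain the threshold, the whole risk curve and its critical exponents.
3. When $d\le\beta/2$, it fails on Zhou's ball and on the ball of every equivalent norm.
4. The value $\beta/2$ is optimal for non-integer $\beta$: above it, some equivalent norms satisfy (1) and others do not.

## 2 Related Work

**Regression with black boxes.** The closest work is Zhou (2026, Theorems 5.4 and 5.5). Li and Zhang (2026) and Kwon and Ham (2026) obtain rates under other relations between the black box and the target. Prasadan and Neykov (2024) characterize rates for general bounded star-shaped classes. These results hold up to constants, so they do not address (1).

**Exact constants.** Pinsker (1980) found the asymptotic minimax risk of Sobolev ellipsoids. Golubev (1991) gave local versions, and Efromovich (1996) treated random design. Our Sobolev calculation is Pinsker's method with a second Lagrange multiplier, on neighborhoods as small as the estimation error. Donoho, Liu and MacGibbon (1990) developed the method of hardest rectangular subproblems, which our construction uses.

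**Tools and analogies.** Our comparisons rest on the I-MMSE identity (Guo, Shamai and Verdú, 2005) and the covering bound of Yang and Barron (1999). We also use stability of mutual information under small displacements, in the spirit of Polyanskiy and Wu (2016). This replaces asymptotic equivalence, which needs $\beta>d/2$ (Reiß, 2008). The near-independence of widely separated scales in a Hölder norm is familiar from Banach space theory (Kalton, 2004). The physical analogues are the spherical model (Berlin and Kac, 1952) and the absence of order in low dimension (Mermin and Wagner, 1966).

**Summary.** To our knowledge, the critical dimensions, the threshold $(d+\beta)/(d-\beta)$ and the quantitative Hölder comparisons are new.

## 3 Problem Setup

We observe $n$ independent pairs with
$$Y_i=f_0(X_i)+r(X_i)+\varepsilon_i,\qquad X_i\sim P_X\text{ on }[0,1]^d,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2),$$
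where the noise is independent of the design. The black box $f_0$ is known and arbitrary. Write $\|\cdot\|$ for the $L_2(P_X)$ norm. For a residual class $\mathcal C$, put
$$\mathcal C_\delta=\{r\in\mathcal C:\|r\|\le\delta\},\qquad R_n(\delta)=\inf_{\hat r}\sup_{r\in\mathcal C_\delta}\mathbb E\|\hat r-r\|^2 .$$
The benchmark $R_n(\infty)$ still uses $f_0$ as an offset. It drops only the guarantee that $f_0$ is accurate.

**Definition 3.1 (Smoothness classes).** Write $\beta=s+\alpha$ with $s=\lfloor\beta\rfloor$. A function belongs to $\mathcal H(\beta,L)$ if its partial derivatives of order at most $s$ are bounded by $L$, and those of order $s$ are $\alpha$-Hölder with constant $L$. Set
$$\mathcal H=\{r\in\mathcal H(\beta,L):\|r\|_\infty\le B\},\qquad \mathcal S=\Big\{r:\sum_{k\in\mathbb Z^d}|k|^{2\beta}r_k^2\le L^2,\ \|r\|_\infty\le B\Big\},$$
where $r_k$ are the coefficients in the real trigonometric basis $(\phi_k)$.

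Thus $f_0+\mathcal H_\delta$ is Zhou's class $\mathcal F(\delta)$. We replace classes by their $L_2$ closures, which leaves minimax risks unchanged.

## 4 Method

For $\mathcal S$, an optimal estimator is explicit. Let $\nu=d/(2\beta)$ and let $T$ have density $\nu t^{\nu-1}$ on $[0,1]$. For $\lambda\in[0,1)$, put $q_\lambda(t)=\sqrt{\lambda+(1-\lambda)t}$ and
$$A(\lambda)=\mathbb E[1-q_\lambda(T)],\quad D(\lambda)=\mathbb E\Big[\frac1{q_\lambda(T)}-1\Big],\quad Q(\lambda)=\mathbb E\Big[\frac T{q_\lambda(T)}-T\Big].$$
With $\omega_d$ the volume of the unit ball, define $M_\lambda$ and $K_\lambda$ by
$$K_\lambda=\omega_dM_\lambda^d,\qquad K_\lambda M_\lambda^{2\beta}Q(\lambda)=nL^2/\sigma^2 .$$
The ratio $K_\lambda/K_0=(Q(0)/Q(\lambda))^{\nu/(\nu+1)}$ does not depend on $n$. Neither does
$$u(\lambda)=\frac{K_\lambda D(\lambda)}{K_0A(0)} .$$

> **Algorithm 1: Pinsker filter with a radius constraint**
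>
> **Input:** data, black box $f_0$, parameter $\lambda\in[0,1)$.
> 1. **Coefficients:** $\tilde r_k=n^{-1}\sum_i(Y_i-f_0(X_i))\phi_k(X_i)$.
> 2. **Weights:** $w_k=\big(1-q_\lambda((|k|/M_\lambda)^{2\beta})\big)_+$.
>
> **Output:** $f_0+\sum_kw_k\tilde r_k\phi_k$.

For $\lambda>0$, even the lowest frequencies are shrunk toward the black box. For $\lambda=0$ this is Pinsker's filter, which ignores $\delta$. There is a threshold if the optimal $\lambda$ reaches zero at a finite multiple of $\delta_c$.

## 5 Theoretical Analysis

### 5.1 Assumptions and Definitions

**Assumption 5.1 (Design).** $P_X$ has a density bounded above and bounded away from zero.

**Definition 5.2 (Hölder-type class).** A closed, convex, symmetric class $\mathcal C$ is of *Hölder type* if $\mathcal H(\beta,\ell)\subset\mathcal C\subset\mathcal H(\beta,\ell')$ for some $\ell,\ell'>0$.

These are unit balls of norms equivalent to the Hölder norm, and $\mathcal H$ is one of them. All have the rate $\min\{\delta^2,\delta_c^2\}$.

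**Definition 5.3 (Value of accuracy).** For $u>0$, let
$$V_n(u)=1-\frac{R_n(\delta)}{R_n(\infty)}\qquad\text{at }\delta^2=uR_n(\infty).$$
A class has a *sharp transition* if $V_n(u)\to0$ for some finite $u$, which is (1). It has a *crossover* if $\liminf_nV_n(u)>0$ for every $u$.

Positive constants $c,C$ may depend on the class, $\sigma$ and the density bounds, but not on $n$ or $u$.

### 5.2 Minimax Lower Bounds

**Theorem 5.4 (Lower bound on the Hölder ball).** Let $\mathcal C=\mathcal H$ with $\beta\notin\mathbb N$. Under Assumption 5.1, in every dimension and for all $u\ge1$,
$$\limsup_nV_n(u)\le Cu^{-c}.$$
*Proof in Appendix B.2.*

In particular, if $\delta/\delta_c\to\infty$, the accuracy of the black box does not even improve the leading constant. This includes every fixed $\delta>0$.

**Theorem 5.5 (Exact risk on the Sobolev ball).** Let $\mathcal C=\mathcal S$, let $P_X$ be uniform, and set
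$$u_*=\frac{d+\beta}{d-\beta}\ \text{ if }d>\beta,\qquad u_*=\infty\ \text{ if }d\le\beta .$$
Then $V(u)=\lim_nV_n(u)$ exists, and $V(u)=0$ if and only if $u\ge u_*$. Each $u<u_*$ equals $u(\lambda)$ for some $\lambda\in(0,1)$, and
$$V(u(\lambda))=1-\frac{K_\lambda A(\lambda)}{K_0A(0)} .$$
Algorithm 1 attains this risk, with $\lambda=0$ when $u\ge u_*$. As $u\uparrow u_*$:

| Dimension | Behavior | Order of $V(u)$ |
|---|---|---|
| $d<\beta$ | crossover | $u^{-(\beta+d)/(\beta-d)}$ |
| $d=\beta$ | crossover | $e^{-u}$ |
| $\beta<d<3\beta$ | sharp | $(u_*-u)^{(d+\beta)/(d-\beta)}$ |
| $d=3\beta$ | sharp | $(u_*-u)^2/\log\frac1{u_*-u}$ |
| $d>3\beta$ | sharp | $(u_*-u)^2$ |

*Proof in Appendix B.3.*

### 5.3 Upper Bounds and Adaptivity

Can the error term in Theorem 5.4 vanish at finite $u$? In low dimension it cannot.

**Theorem 5.6 (No sharp transition in low dimension).** Let $d\le\beta/2$ and let $\mathcal C$ be any Hölder-type class. Under Assumption 5.1, for all $u\ge1$,
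$$\liminf_nV_n(u)\ge\begin{cases}c\,u^{-(\beta+d)/(\beta-2d)},&d<\beta/2,\\ c\,e^{-Cu},&d=\beta/2.\end{cases}$$
*Proof in Appendix B.4.*

**Implication.** For $d<\beta/2$, polynomial decay in Theorem 5.4 is the best possible form. The gains are also available when $\delta$ is unknown.

**Proposition 5.7 (Unknown radius).** Under Assumption 5.1, for $\mathcal S$ or any Hölder-type class, one estimator satisfies
$$\sup_{r\in\mathcal C_\delta}\mathbb E\|\hat r-r\|^2\le R_n(\delta)+o(\delta_c^2)\qquad\text{uniformly in }\delta\in[0,\infty].$$
*Proof in Appendix B.5.*

### 5.4 The Critical Dimension for Hölder Smoothness

**Theorem 5.8 (Both behaviors occur above $\beta/2$).** Let $\beta\notin\mathbb N$, $d>\beta/2$, and let $P_X$ be uniform. There is a Hölder-type class with a sharp transition, and another with a crossover. Neither depends on $n$.

*Proof in Appendix B.6.*

For non-integer $\beta$ and uniform design, the Hölder space therefore admits a norm satisfying (1) if and only if $d>\beta/2$.

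### 5.5 Proof Intuition: Energy at Coarse Scales

This subsection is heuristic. The radius constraint is inactive when the hardest residuals already have squared norm $O(\delta_c^2)$.

About $N=n\delta_c^2$ coefficients matter. Consider a coarse scale with $xN$ coefficients, $x\ll1$, carrying squared norm $E\delta_c^2$. Shrinking them saves the learner a fraction $x^2/E$ of the risk, so the adversary wants $E$ large. However, this uses a share $a=\sqrt E\,x^{\beta/d}$ of the smoothness radius. The resulting loss of risk at finer scales is about $a^2$ in a Hilbert norm, and at most about $a$ in any norm.

Balancing gives $E=x^{1-\beta/d}$ in the first case and $E^{3/2}=x^{2-\beta/d}$ in the second. These energies are summable over dyadic scales exactly when $d>\beta$ and $d>\beta/2$, respectively.

## 6 Discussion

**Interpretation in labels.** For Sobolev residuals with $d>\beta$, let $n_0$ be the break-even sample size, where $R_{n_0}(\infty)\sim\delta^2$. For small $\delta$, accuracy ceases to affect the leading term at $n\sim u_*^{(2\beta+d)/(2\beta)}n_0$. This factor tends to $e$ as $d/\beta\to\infty$.

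**Scope of the guarantees.** The theorems concern worst-case risk as $n\to\infty$. They refine Zhou's rate theorem and do not contradict it. Theorems 5.5 and 5.8 use uniform design.

**Limitations.** We do not decide whether the particular ball $\mathcal H$ has a sharp transition when $d>\beta/2$. Theorem 5.8 shows that, for non-integer $\beta$, no argument valid for all equivalent norms can decide this. The exponents in Theorems 5.4 and 5.6 do not match, and Theorem 5.4 excludes integer $\beta$.

## 7 Conclusion

The rate $\min\{\delta^2,\delta_c^2\}$ covers two different behaviors: the value of an accurate black box can end at a threshold or fade without ending. The critical dimension is $\beta$ for Sobolev balls. For Hölder smoothness, no choice of norm produces a threshold up to dimension $\beta/2$, and for non-integer $\beta$ some choice does in every larger dimension.

## References

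- Berlin, T. and Kac, M. (1952). The spherical model of a ferromagnet. *Phys. Rev.*
- Bickel, P. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*
- Birman, M. and Solomjak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*
- Casella, G. and Strawderman, W. (1981). Estimating a bounded normal mean. *Ann. Statist.*
- Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*
- Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*
- Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. *Ann. Statist.*
- Golubev, G. (1991). LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory Probab. Appl.*
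- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory.*
- Juditsky, A., Rigollet, P. and Tsybakov, A. (2008). Learning by mirror averaging. *Ann. Statist.*
- Kalton, N. (2004). Spaces of Lipschitz and Hölder functions and their applications. *Collect. Math.*
- Kolmogorov, A. and Tikhomirov, V. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk.*
- Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.
- Li, S. and Zhang, L. (2026). Personalizing black-box models for nonparametric regression with minimax optimality. arXiv:2601.01432.
- Mermin, N. and Wagner, H. (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.*
- Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*
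- Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory.*
- Prasadan, A. and Neykov, M. (2024). Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.
- Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.*
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Zhou, Y. (2026). Black-box assisted regression: Phase transitions and minimax optimality. *ICML.* arXiv:2606.25743.

## Appendix A. Notation and Basic Preliminaries

Throughout, $\mathcal C$ is $\mathcal S$ or a Hölder-type class. Put
$$N=n\delta_c^2=\delta_c^{-d/\beta},\qquad\Theta_\delta=(\sqrt n/\sigma)\,\mathcal C_\delta,\qquad\Theta=\Theta_\infty,\qquad S=n\delta^2/\sigma^2 .$$
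For a subset $\Lambda$ of a Hilbert space, let $G(\Lambda)$ be the minimax squared error for estimating $\theta\in\Lambda$ from $\theta+\xi$, where $\xi$ is standard white noise.

For a square-integrable random vector $\theta$ in a finite-dimensional subspace, let $\mathrm{mmse}_t(\theta)$ and $I_t(\theta)$ be the Bayes risk and mutual information for the observation $\sqrt t\,\theta+\xi$. We use the following standard facts.

**(F1) Minimax theorem.** For compact parameter sets, both $G$ and $R_n$ are suprema of Bayes risks over finitely supported priors. Indeed, estimators can be taken bounded, so their risks are equicontinuous, and the finite minimax theorem applies on nets.

**(F2) I-MMSE.** The function $t\mapsto\mathrm{mmse}_t$ is nonincreasing, and $I_t=\frac12\int_0^t\mathrm{mmse}_v\,dv$ (Guo et al., 2005). Hence $I_{at}\le aI_t$ for $a\ge1$, $\mathrm{mmse}_t\le2I_t/t$, and $I_t(\theta)\le t\,\mathbb E\|\theta-\theta_0\|^2/2$ for fixed $\theta_0$. For a finite-valued index $\iota$ with entropy $H(\iota)$, the chain rule gives
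$$0\le I_t(\theta)-I_t(\theta\mid\iota)\le H(\iota).$$

**(F3) Scaling.** If $\theta$ lies in a convex set $\Lambda$ and $t\le1$, then $\mathrm{mmse}_t(\theta)\le G(\Lambda)/t$, because a translate of $\sqrt t\Lambda$ lies in $\Lambda$. The same argument applies to regression with noise variance $\sigma^2/t$. Also, $G(a\Lambda)\le a^2G(\Lambda)$ for $a\ge1$.

**(F4) Boxes.** Let $\rho(b)=G([-b,b])$, a continuous nondecreasing function. The minimax risk of $\prod_k[-b_k,b_k]$ is $\sum_k\rho(b_k)$ (Donoho et al., 1990). The van Trees inequality with the squared-cosine prior (cf. Bickel, 1981) gives
$$1\ge\rho(b)\ge\frac{b^2}{b^2+\pi^2}\ge1-\frac{\pi^2}{b^2}. \tag{2}$$
For $b\le1$, the symmetric two-point prior is least favorable (Casella and Strawderman, 1981). Thus $\rho(b)=b^2h(b^2)$, where $h(y)=e^{-y/2}\,\mathbb E\,\mathrm{sech}(\sqrt yZ)$ and $Z\sim\mathcal N(0,1)$. Since $h(0)=1$ and $-1\le h'\le0$,
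$$\tfrac12\le\frac{d\rho}{d(b^2)}\le1\qquad(b\le\tfrac12). \tag{3}$$

**(F5) Approximation.** The class $\mathcal C$ is uniformly bounded and has $\epsilon$-entropy at most $C\epsilon^{-d/\beta}$. It lies within $L_2$ distance $Cm^{-\beta}$ of the space $\mathcal P_m$ of piecewise polynomials of degree at most $s$ on the grid of $m^d$ cubes (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967). Conditioning on the nearest point of a $\delta_c$-net in (F2) gives
$$I_1(\theta)\le CN\ \text{ for priors on }\Theta,\qquad G(\Theta)\le CN. \tag{4}$$

**(F6) Bumps.** Fix a smooth $\psi\ne0$, supported in $(0,1)^d$, with integral zero. Normalize the $K=2^{jd}$ disjointly supported functions $\psi(2^j\cdot-k)$ in $L_2(P_X)$, and call them $e_{jk}$. For a Hölder-type class,
$$\Big\{\sum_kc_ke_{jk}:|c_k|\le b\Big\}\subset\Theta,\qquad b^2=c\,(N/K)^{1+2\beta/d}. \tag{5}$$
Taking $K\asymp N$ gives $G(\Theta)\ge cN$.

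The normalized dyadic dilates and translates of a smooth, compactly supported, mean-zero function form a Bessel sequence in $L_2(\mathbb R^d)$. Applying this to $\theta$ times the design density gives
$$\sum_{j,k}\langle\theta,e_{jk}\rangle^2\le C\|\theta\|^2. \tag{6}$$

## Appendix B. Detailed Theoretical Analysis

### B.1 Technical Preliminaries

**Lemma B.1 (Stability).**

(a) If $\mathbb E\|\theta-\theta'\|^2\le\Delta^2$, then for $t,\zeta\in(0,1]$,
$$|I_t(\theta)-I_t(\theta')|\le\zeta I_1(\theta)+\Delta^2/\zeta .$$

(b) Let $\mu,\mu'$ be nonincreasing, with $\frac12\big|\int_0^t(\mu-\mu')\big|\le\Gamma$ for $t\le1$. Then $\mu(1)\le\mu'(1-\eta)+4\Gamma/\eta$ for $\eta\in(0,1)$.

*Proof.* (a) We have $\frac1t=\frac1{(1+\zeta)t}+\frac1{(1+1/\zeta)t}$. An observation of $\theta'$ with noise variance $1/t$ is therefore the sum of observations of $\theta$ and $\theta'-\theta$, with independent noises of these two variances. Data processing, subadditivity and (F2) give
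$$I_t(\theta')\le I_{(1+\zeta)t}(\theta)+I_{(1+1/\zeta)t}(\theta'-\theta)\le(1+\zeta)I_t(\theta)+\Delta^2/\zeta .$$
By symmetry, the larger information exceeds the smaller by at most $\zeta$ times the smaller, plus $\Delta^2/\zeta$.

(b) We have $\eta\mu(1)\le\int_{1-\eta}^1\mu\le\int_{1-\eta}^1\mu'+4\Gamma\le\eta\mu'(1-\eta)+4\Gamma$. ∎

**Lemma B.2 (Covering by convex sets).** Suppose $I_1(\theta)\le C_0N$. Let $\theta'$ lie in $\Lambda_\iota$, where $\iota$ is a random index into a finite family of convex sets. If $\eta\le1/2$ and
$$\mathbb E\|\theta-\theta'\|^2+H(\iota)\le\eta^4N,$$
then $\mathrm{mmse}_1(\theta)\le\max_iG(\Lambda_i)+(6C_0+4)\eta N$.

*Proof.* Lemma B.1(a) with $\zeta=\eta^2$ and (F2) give $|I_t(\theta)-I_t(\theta'\mid\iota)|\le(C_0+1)\eta^2N$ for $t\le1$. By Lemma B.1(b) and (F3),
$$\mathrm{mmse}_1(\theta)\le\frac{\max_iG(\Lambda_i)}{1-\eta}+4(C_0+1)\eta N .$$
Multiply by $1-\eta$ and use $\mathrm{mmse}_1(\theta)\le2C_0N$. ∎

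**Lemma B.3 (From random design to white noise).** Under Assumption 5.1, for all $\beta>0$ and uniformly in $\delta\in[0,\infty]$,
$$nR_n(\delta)/\sigma^2=G(\Theta_\delta)+o(N).$$

*Proof.* Let $r$ have a finitely supported prior on $\mathcal C_\delta$. All error terms below are uniform in the prior and in $\delta$.

**Step 1: The design.** Take $m=\lceil N^{1/d}\log n\rceil$, and let $\Pi$ be the orthogonal projection onto $\mathcal P_m$. Then $\|r-\Pi r\|=o(\delta_c)$. Write $\|\cdot\|_n$ for the empirical norm, and define the event
$$\mathcal E=\big\{\,\big|\|g\|_n^2-\|g\|^2\big|\le\|g\|^2/\log n\ \text{ for all }g\in\mathcal P_m\big\}.$$
On each cube, an orthonormal polynomial basis has boundedly many elements, each bounded by $Cm^{d/2}$. Bernstein's inequality for the Gram entries gives
$$\mathbb P(\mathcal E^c)\le Cm^d\exp\{-cn/(m^d\log^2n)\}=o(1/n).$$

**Step 2: Information.** Put $\theta=\sqrt n\,r/\sigma$ and $\theta_X=(r(X_i)/\sigma)_{i\le n}$. Given the design, observing $\sqrt t\,\theta_X+\xi$ is regression with noise variance $\sigma^2/t$. Let $\bar I_t$ and $\bar\mu(t)$ be the averages of $I_t(\theta_X)$ and $\mathrm{mmse}_t(\theta_X)$ over the design, conditional on $\mathcal E$.

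Replacing $r$ by $\Pi r$ moves $\theta$ by $o(N)$ in mean square. It does the same to $\theta_X$, on average given $\mathcal E$. On $\mathcal E$, the linear map between the two projected vectors has squared singular values within $1/\log n$ of one. By data processing and (F2), their informations agree up to a factor $1+o(1)$. Now use (4) and apply Lemma B.1(a) twice, with $\zeta\to0$ slowly:
$$\sup_{t\le1}|\bar I_t-I_t(\theta)|=o(N). \tag{7}$$

**Step 3: Loss.** Fix $t\in[1/2,1]$ and let $e=r-\mathbb E[r\mid\text{data}]$ in the regression with variance $\sigma^2/t$. Then
$$\mathbb E[\|e\|_n^2\mid\mathcal E]=\sigma^2\bar\mu(t)/n=O(\delta_c^2).$$
The function $e-\Pi e$ is $r-\Pi r$ minus its posterior mean. Given $\mathcal E$, its mean square is therefore $o(\delta_c^2)$ in both norms. On $\Pi e$, the norms agree up to a factor $1+o(1)$. Off $\mathcal E$, the loss is bounded. Hence the Bayes risk is
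$$\mathbb E\|e\|^2=\sigma^2\bar\mu(t)/n+o(\delta_c^2).$$

**Step 4: Conclusion.** Fix $\eta\le1/2$. By (7), Lemma B.1(b) in both directions, Step 3 and (F3),
$$\bar\mu(1)\le\frac{G(\Theta_\delta)}{1-\eta}+o(N),\qquad\mathrm{mmse}_1(\theta)\le\frac{nR_n(\delta)}{\sigma^2(1-\eta)}+o(N).$$
Take suprema over priors, use (4), and let $\eta\downarrow0$. ∎

Whenever $G(\Theta)\asymp N$, it follows that at $\delta^2=uR_n(\infty)$,
$$V_n(u)=1-\frac{G(\Theta_\delta)}{G(\Theta)}+o(1),\qquad S=(u+o(1))\,G(\Theta). \tag{8}$$

### B.2 Proof of Theorem 5.4

We subtract from each residual a smoother function, leaving a small remainder with no larger Hölder constant.

**Step 1: Smoothing.** Extend $r\in\mathcal H$ to $\mathbb R^d$ with Hölder norm at most $C$, by Whitney's theorem. Let $P_hr$ be its convolution at bandwidth $h\le1$ with a smooth, compactly supported kernel of order $s$. Taylor expansion gives
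$$\|\partial^k(r-P_hr)\|_\infty\le Ch^{\beta-|k|}\quad(|k|\le s),\qquad\|\partial^kP_hr\|_\infty\le Ch^{\alpha-1}\quad(|k|=s+1). \tag{9}$$
The order-$s$ derivatives of $P_hr$ have increments at most $C\min\{z^\alpha,h^{\alpha-1}z\}$ at distance $z$. Hence $P_hr\in\mathcal H(\beta+\kappa,Ch^{-\kappa})$ for $0<\kappa<1-\alpha$.

For a small constant $\omega>0$, set
$$h_i=2^{-i}h,\qquad p_i=\omega(1-\omega)^i,\qquad g=\sum_{i\ge0}p_iP_{h_i}r .$$

**Step 2: The remainder stays in $\mathcal H$.** Fix $|k|=s$ and two points of the cube at distance $z>0$. Let $v_i$ be the absolute increment of $\partial^k(r-P_{h_i}r)$ between them, divided by $Lz^\alpha$. By (9),
$$v_i\le\min\{1+C(z/h_i)^{1-\alpha},\ C(h_i/z)^\alpha\}.$$
Let $i_0\ge0$ be the first index at which the second bound is at most $1/2$. For $i<i_0$, we have $z/h_i\le C2^{-(i_0-i)}$. Since $\sum_{i\ge i_0}p_i=(1-\omega)^{i_0}$,
$$\sum_ip_iv_i\le1+(1-\omega)^{i_0}\Big[C\omega\sum_{l\ge1}\big((1-\omega)2^{1-\alpha}\big)^{-l}-\frac12\Big].$$
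Fix $\omega$ so small that the bracket is negative. The Hölder seminorm of $r-g$ is then at most $L$. For small $h$, (9) gives the remaining constraints of $\mathcal H$. Choose $\kappa\in(0,1-\alpha)$ with $2^\kappa(1-\omega)<1$. Summing over $i$ yields
$$r-g\in\mathcal H,\qquad\|r-g\|\le Ch^\beta,\qquad g\in\mathcal H(\beta+\kappa,Ch^{-\kappa}).$$

**Step 3: Covering.** We may assume that $u$ is large. Take $h^\beta=y\delta_c$ with $y=c\sqrt u$. By (8), $r-g\in\mathcal H_\delta$ for large $n$.

Cover $\mathcal H(\beta+\kappa,Ch^{-\kappa})$ at radius $\zeta\delta_c$, where $\zeta=y^{-\kappa/(2\beta)}$. The logarithm of the covering number is at most
$$C\Big(\frac{h^{-\kappa}}{\zeta\delta_c}\Big)^{d/(\beta+\kappa)}=CN\zeta^{d/(\beta+\kappa)}.$$
Every point of $\Theta$ is thus within squared distance $C\zeta^2N$ of a translate of $\Theta_\delta$ indexed by this cover. Lemma B.2 applies to every finitely supported prior on $\Theta$, with $\eta^4=Cu^{-c}$. It gives
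$$G(\Theta)\le G(\Theta_\delta)+Cu^{-c/4}N .$$
Apply (8) and rename the constants. ∎

### B.3 Proof of Theorem 5.5

Fix $\lambda$, suppress it in the notation, and put $q_k=1-w_k$.

**Step 1: Upper bound.** We have $q_k^2\le\lambda+(1-\lambda)(|k|/M)^{2\beta}$. By Riemann sums, the white-noise risk of the filter at $\theta\in\Theta_\delta$ is
$$\sum_k(w_k^2+q_k^2\theta_k^2)\le K\,\mathbb E(1-q(T))^2+(1-\lambda)KQ+\lambda S+o(N).$$
The identity $(1-q)^2+q^2(1/q-1)=1-q$ gives $\mathbb E(1-q(T))^2+\lambda D+(1-\lambda)Q=A$. Therefore
$$G(\Theta_\delta)\le KA+\lambda(S-KD)+o(N), \tag{10}$$
where terms multiplied by $\lambda$ are absent if $\lambda=0$.

In regression, $\tilde r_k$ is unbiased with variance at most $(\sigma^2+2\delta^2)/n$. So Algorithm 1 obeys the same bound, multiplied by $\sigma^2/n$, whenever $\delta\to0$.

**Step 2: Lower bound.** Suppose $S\ge(1-o(1))KD$, or $\lambda=0$ and $S=\infty$. Fix $\epsilon>0$. Take independent
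$$\theta_k\sim\mathcal N\big(0,(1-\epsilon)(1/q_k-1)\big)\qquad(\epsilon M\le|k|\le M),$$
and set the other coordinates to zero. These $O(N)$ variances are bounded.

The means of $\|\theta\|^2$ and $\sum|k|^{2\beta}\theta_k^2$ are at most $1-\epsilon+o(1)$ times their allowed values. By Chebyshev's inequality, both constraints hold with probability tending to one. The corresponding residual is a Gaussian trigonometric polynomial with supremum $O_P(\delta_c\sqrt{\log n})$. Hence $\mathbb P(\theta\in\Theta_\delta)\to1$.

For $\theta'=\theta\,\mathbf 1\{\theta\in\Theta_\delta\}$, Cauchy–Schwarz gives $\mathbb E\|\theta-\theta'\|^2=o(N)$. Also $I_1(\theta)=O(N)$. Lemma B.2 with a single set yields
$$G(\Theta_\delta)\ge\mathrm{mmse}_1(\theta)-o(N)\ge(1-\epsilon)K(A-\epsilon^d)-o(N).$$
Letting $\epsilon\downarrow0$ gives $G(\Theta_\delta)\ge KA-o(N)$.

**Step 3: The curve and its threshold.** With $\lambda=0$ and $S=\infty$, Steps 1 and 2 give $G(\Theta)\sim K_0A(0)\asymp N$. At $u=u(\lambda)$, (8) gives $S\sim K_\lambda D(\lambda)$. The two bounds then match, which proves the formula for $V$. Moreover,
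$$A(0)=1-\mathbb E\,T^{1/2}=\frac\beta{d+\beta},\qquad D(0)=\mathbb E\,T^{-1/2}-1=\begin{cases}\beta/(d-\beta),&d>\beta,\\\infty,&d\le\beta.\end{cases}$$
Thus $u(0)=u_*$. Step 2 with $\lambda=0$ shows that $V(u)=0$ for $u\ge u_*$.

The function $u(\lambda)$ is continuous on $(0,1)$ and tends to $u_*$ as $\lambda\downarrow0$. It tends to zero as $\lambda\uparrow1$, because $D\asymp Q\asymp1-\lambda$ there. So it takes every value in $(0,u_*)$.

By (10), $1-V$ has a supporting line of slope $\lambda$ at $u(\lambda)$. It is therefore concave, and $u(\lambda)$ is nonincreasing. Since $V(u(\lambda))\to0$ as $\lambda\downarrow0$,
$$V(u)=\int_u^{u_*}\lambda(y)\,dy>0\qquad(u<u_*), \tag{11}$$
where $\lambda(y)$ is any solution of $u(\lambda)=y$.

**Step 4: Exponents.** Let $\lambda\downarrow0$. Then $q_\lambda(t)\asymp\sqrt{\lambda+t}$ and $|Q(\lambda)-Q(0)|\le\sqrt\lambda$.

If $\nu<1/2$, then $u(\lambda)\asymp D(\lambda)\asymp\lambda^{\nu-1/2}$.

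If $\nu=1/2$, then $D(\lambda)=\frac12\log(1/\lambda)+O(1)$ and $A(0)=\frac12$. Hence $u(\lambda)=\log(1/\lambda)+O(1)$.

If $\nu>1/2$, then $Q'$ is bounded and $-D'(\lambda)=\frac12\mathbb E[(1-T)q_\lambda(T)^{-3}]$. The latter has order $\lambda^{\nu-3/2}$ for $\nu<3/2$, and order $\log(1/\lambda)$ for $\nu=3/2$. For $\nu>3/2$, the moments $\mathbb E\,T^a=\nu/(\nu+a)$ give
$$(\log u)'(0)=\frac{\nu}{\nu-1/2}-\frac{\nu}{\nu-3/2}<0 .$$
In these three cases, $u_*-u(\lambda)$ has order $\lambda^{\nu-1/2}$, $\lambda\log(1/\lambda)$ and $\lambda$, respectively.

Inverting these relations and integrating in (11) gives the table. ∎

### B.4 Proof of Theorem 5.6

We make any prior on $\Theta_\delta$ harder by shrinking it slightly and adding independent coarse bumps.

**Step 1: Splitting the Bayes risk.** Let $\theta$ have a finitely supported prior on $\Theta_\delta$. Choose a level $j$ in (F6) with $x=K/N\le1$, and let $W$ be the span of its bumps. Write $\theta_W$ for the projection onto $W$, and $S_j=\mathbb E\|\theta_W\|^2$.

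Split $\mathrm{mmse}_1(\theta)=\mu_W+\mu_\perp$ into the errors in $W$ and $W^\perp$. Multiplying the observation in $W$ by $S_j/(K+S_j)$ shows that
$$\mu_W\le K-\frac{K^2}{K+S_j}.$$

**Step 2: A harder prior.** Let $\epsilon\in(0,1]$. Independently of $\theta$, let $g\in W$ have independent coordinates drawn from the least favorable prior on $[-\epsilon b,\epsilon b]$. By (5) and convexity,
$$\tilde\theta=(1-\epsilon)\theta+g\in\Theta .$$
The observation $\tilde\theta+\xi$ can be simulated from $\theta+\xi$ by scaling and adding independent noise. The component of $\tilde\theta$ in $W^\perp$ is $1-\epsilon$ times that of $\theta$. Its Bayes error is therefore at least $(1-\epsilon)^2\mu_\perp$.

In $W$, even an estimator that is told $\theta$ has error at least $K\rho(\epsilon b)$. By (2), (4) and Step 1,
$$G(\Theta)-\mathrm{mmse}_1(\theta)\ge\frac{K^2}{K+S_j}-\frac{\pi^2K}{\epsilon^2b^2}-C\epsilon N .$$
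By (5), $K/b^2=CNx^{3\gamma}$, where $\gamma=2(\beta+d)/(3d)$. Taking $\epsilon=x^\gamma$ gives, for a constant $C_1\ge1$,
$$\frac{G(\Theta)-\mathrm{mmse}_1(\theta)}N\ge\frac{x^2}{x+S_j/N}-C_1x^\gamma. \tag{12}$$

**Step 3: Choosing the level.** The available values of $x$ form a geometric sequence of ratio $2^d$, starting at $1/N\to0$. By (8), $S\le CuN$.

*Case 1: $d<\beta/2$.* Here $\gamma>2$, and (12) is at least $cx^2/u-C_1x^\gamma$. Choose $x^{\gamma-2}$ comparable to a sufficiently small multiple of $1/u$. The bound becomes
$$cu^{-\gamma/(\gamma-2)}=cu^{-(\beta+d)/(\beta-2d)}.$$

*Case 2: $d=\beta/2$.* Here $\gamma=2$. By (6), $\sum_jS_j\le C_2uN$. Consider the $\lceil4C_1C_2u\rceil$ finest levels with $x\le1/(4C_1)$. One of them has $S_j/N\le1/(4C_1)$. At that level, (12) is at least $C_1x^2\ge ce^{-Cu}$.

Both bounds are uniform in the prior. Apply (F1) and (8). ∎

### B.5 Proof of Proposition 5.7

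We use the following result of Juditsky et al. (2008). In Gaussian regression with a bounded target, $p$ fixed bounded candidates can be aggregated from $m$ observations with expected squared error at most that of the best candidate plus $C\log p/m$.

Put $\zeta=1/\log n$ and $n'=\lfloor(1-\zeta)n\rfloor$. Take a geometric grid of ratio $1+\zeta$, running from $\zeta\delta_c$ until it exceeds $\sup_{\mathcal C}\|r\|$. For each of these $O(\log^2n)$ radii, train on $n'$ observations a $\mathcal C$-valued estimator that is minimax up to $1/n$. Aggregate these estimators and the zero function on the other observations. This costs $o(\delta_c^2)$.

For $\delta\le\zeta\delta_c$, the zero function suffices. Otherwise, some candidate has risk at most $R_{n'}((1+\zeta)\delta)+1/n$ on $\mathcal C_\delta$. Since $\mathcal C_{(1+\zeta)\delta}\subset(1+\zeta)\mathcal C_\delta$, Lemma B.3 and (F3) bound this by
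$$\frac{\sigma^2}{n'}(1+\zeta)^2G(\Theta_\delta)+o(\delta_c^2)=R_n(\delta)+o(\delta_c^2).\qquad∎$$

### B.6 Proof of Theorem 5.8

Take a sufficiently regular orthonormal wavelet basis $\{\psi_{jk}\}$ of $L_2([0,1]^d)$. In this subsection, $K_j\asymp2^{jd}$ denotes the number of functions at level $j\ge0$. Put
$$a_j(r)=2^{j(\beta+d/2)}\max_k|\langle r,\psi_{jk}\rangle| .$$
For $\beta\notin\mathbb N$, the norm $\sup_ja_j(r)$ is equivalent to the Hölder norm (Cohen et al., 1993, with tensor products).

Let $\tau_j=\sigma^{-1}\sqrt n\,2^{-j(\beta+d/2)}$, and let $J$ be the first level with $\tau_J\le1/2$. For large $n$,
$$\tau_J\asymp1,\qquad K_j\asymp N2^{(j-J)d},\qquad K_j\tau_j^2\asymp N2^{-2\beta(j-J)}. \tag{13}$$
For a sequence $a$ in $[0,1]$, the box $\Lambda(a)=\{\theta:|\theta_{jk}|\le a_j\tau_j\}$ has minimax risk
$$F(a)=\sum_jK_j\rho(a_j\tau_j).$$

**Step 1: A class with a crossover.** Take $\mathcal C=\{r:\sup_ja_j(r)\le1\}$, so that $\Theta$ is a box. On $\Theta_\delta$, use linear shrinkage at one level $j$ and the coordinatewise minimax rule elsewhere. With $x=K_j/N$, (2) gives
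$$G(\Theta)-G(\Theta_\delta)\ge\frac{K_j^2}{K_j+S}-\frac{\pi^2K_j}{\tau_j^2}\ge N\Big(\frac{x^2}{x+Cu}-Cx^{2+2\beta/d}\Big).$$
Choose $x$ comparable to a small constant depending on $u$. The right side is then at least a positive multiple of $N$, and (8) gives a crossover.

**Step 2: A norm that charges for coarse levels.** Let $\kappa=(2d-\beta)/2>0$. Choose a small $c_0\le1$ with $c_0\sum_{l\ge1}2^{-\kappa l}\le1/2$. Define
$$\mathcal A=\Big\{a\ge0:\ a_j+c_0\sum_{i<j}2^{-\kappa(j-i)}a_i\le1\text{ for all }j\Big\},\qquad\mathcal C=\{r:a(r)\in\mathcal A\}.$$
This class is closed, convex and symmetric. It lies between $\{\sup_ja_j\le1/2\}$ and $\{\sup_ja_j\le1\}$, so it is of Hölder type.

The set $\mathcal A$ is compact in the product topology, and $F$ is continuous on it by dominated convergence. Let $a^*$ maximize $F$.

**Step 3: The hardest box is as hard as the class.** Given $\theta\in\Theta$, round its amplitudes $a_0,\dots,a_{2J}$ down to multiples of $1/n$, and set the others to zero. The resulting sequence lies in $\mathcal A$. By (13), clipping $\theta$ to its box moves it by $o(N)$ in squared norm. The logarithm of the number of such boxes is $O(\log^2n)=o(N)$. Lemma B.2 and (F1) give
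$$G(\Theta)\le F(a^*)+o(N). \tag{14}$$

**Step 4: $a^*_J\ge1/4$.** Otherwise, raise $a_J^*$ to $1/2$ and replace $a_j^*$ by $(a_j^*-c_0)_+$ for all $j>J$. Constraint $J$ holds by the choice of $c_0$. For $j>J$, either the left side of the constraint decreases or its first term becomes zero. The new sequence is therefore feasible.

By (3) and (13), level $J$ gains at least $\frac3{32}K_J\tau_J^2$. The finer levels lose at most
$$2c_0\sum_{j>J}K_j\tau_j^2\le Cc_0K_J\tau_J^2,$$
where $C$ does not depend on $c_0$. For small $c_0$, this contradicts maximality.

**Step 5: Coarse amplitudes are small.** Let $i=J-l$ with $l\ge1$ and $a_i^*>0$. Halve $a_i^*$, and add $\Delta=c_02^{-\kappa l}a_i^*/2$ to $a_J^*$. The constraints below $J$ do not increase, and constraint $J$ is unchanged. Constraint $j>J$ changes by $2^{-\kappa(j-J)}(c_0-1)\Delta\le0$. So this move is feasible.

By (3) and Step 4, level $J$ gains at least
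$$K_J\tau_J^2\,a_J^*\Delta\ge cN2^{-\kappa l}a_i^* .$$
By (2), level $i$ loses at most
$$\frac{4\pi^2K_i}{(a_i^*\tau_i)^2}\le\frac{CN2^{-(2\beta+2d)l}}{(a_i^*)^2}.$$
The gain cannot exceed the loss. Since $2\beta+2d-\kappa=3\beta+\kappa$, we obtain $a_i^*\le C2^{-(\beta+\kappa/3)l}$.

**Step 6: Conclusion.** By (13) and Step 5, every $\theta\in\Lambda(a^*)$ satisfies
$$\|\theta\|^2\le\sum_jK_j\tau_j^2(a_j^*)^2\le CN\sum_{l\ge1}2^{-2\kappa l/3}+CN\le C'N .$$
For a sufficiently large fixed $u$ and all large $n$, (8) gives $S\ge C'N$. Then $\Lambda(a^*)\subset\Theta_\delta$, and (14) yields $G(\Theta_\delta)\ge G(\Theta)-o(N)$. Hence $V_n(u)\to0$. ∎
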